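\documentclass[twoside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tleft}{\mathrm{left}}
\newcommand{\tright}{\mathrm{right}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Additive Model Consistency of Feature Attributions for Gradient Boosted
Trees: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PreDecomp divides the prediction of a gradient boosted tree ensemble among its
features. \citet{sun2022} states that, in the population case with independent
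features, it converges in $L^2$ to the components of an additive regression
function. We show that this theorem has no proof at its stated strength, because
it is false. A linear model on six points refutes it, and it fails for every
depth limit $d\ge2$ and every learning rate in $(0,1]$. We then give a short,
self-contained proof of a corrected theorem. For $d=1$ the original conclusion
holds in full. At every depth, the attribution of a feature converges weakly to
the right component once the other features are averaged out, and it converges
in $L^2$ if the feature takes finitely many values or the predictions are
consistent. The accompanying results on total gain and on noisy features remain
valid, and the latter holds exactly after any number of trees.
\end{abstract}

\section{INTRODUCTION}

An individualized feature attribution explains a prediction by giving each
feature a share of it. For trees, a simple rule is to walk from the root to a
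leaf and credit each change in node value to the feature that was tested
\citep{saabas2014}. \citet{sun2022} adapted this rule to gradient boosted trees
with $\ell_2$ regularization \citep{friedman2001,chen2016} under the name
PreDecomp. The main theorem of that paper, its Proposition~2, asserts that
PreDecomp recovers each component of an additive model with independent
features, given infinitely many samples and trees.

The argument offered there rests on two claims. The first, which is asserted
without proof, is that the boosted predictions converge to the regression
function. The second, argued by induction over trees, is that the attribution of
feature $k$ depends on $X_k$ alone. The induction examines the change in value
from a node to its child, but overlooks that this change is multiplied by the
indicator of a cell, which involves other features. Both claims can fail for
greedy trees of depth two, and so can the theorem.

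We replace the induction by one observation: the contribution of a split averages
to zero over the feature being split. Our results are the following.
\begin{itemize}
\item We give a short proof of a corrected theorem
(Proposition~\ref{prop:consistency}). It yields the original conclusion for
stumps, and also in every case where the two claims above are true. It yields a
marginal version at every depth without either claim.
\item We show that the original statement fails for every depth limit other than
one (Proposition~\ref{prop:failure}). The corrected theorem is therefore
weaker than the stated one by necessity.
\item We recover the total gain formula of \citet{sun2022} in full, and
strengthen the result on noisy features that had been deduced from the false
statement (Propositions~\ref{prop:gain} and~\ref{prop:forest}).
\end{itemize}

\subsection{Related Works}

\paragraph{Feature Attribution}
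We know of no earlier proof or refutation of the statement apart from the
argument of \citet{sun2022}. Writing a tree as a sum of centered terms, one per
split, is a known device \citep{klusowski2024,agarwal2023}.
\citet{scornet2020} showed that the impurity importance of deep trees recovers
the variances of additive components with independent features.
\citet{lengerich2020} extract main effects from boosted trees by the functional
ANOVA decomposition, and our averaging is an instance of that idea.
\citet{lundberg2020} showed that Saabas values are inconsistent in a different
sense: making a model rely more on a feature can lower its attribution.

\paragraph{Convergence of Boosting}
The step from weak to strong convergence in our proof is the argument of
\citet{jones1987} for projection pursuit, which underlies the theory of weak
greedy algorithms \citep{temlyakov2000}. We write it out and claim no novelty for
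it. \citet{biau2017} use a related argument for convex losses when each base
learner is optimized exactly. \citet{dombry2022} prove weak convergence for a
randomized, continuous-time form of population tree boosting. They prove strong
convergence for completely random trees and conjecture it otherwise. These
results concern predictions rather than attributions.

\subsection{Organization}

Section~\ref{S2} states the corrected theorem, and Section~\ref{S3} treats global
attributions. Section~\ref{S4} presents the counterexamples, and Section~\ref{S5}
says what is left open. The proofs are collected in Section~\ref{S6}.

\section{INDIVIDUALIZED FEATURE ATTRIBUTIONS}\label{S2}

\subsection{Background and Notations}

Let $X=(X_1,\dots,X_p)$ be the features, and let $X_{-k}$ be $X$ without its
$k$th coordinate. For functions of $X$, write $\ip{f}{g}=\E f(X)g(X)$ and
$\|f\|^2=\ip ff$. The response has $\E Y=0$, and $f^*(X)=\E(Y\mid X)$ is square
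integrable. Tree $m$ predicts $f_m$, the first $M$ trees predict
$f_{[M]}=\sum_{m\le M}f_m$, and the residual is $r_M=f^*-f_{[M]}$, with
$r_0=f^*$.

Each tree is finite, and each node $t$ has a box $R_t$ of positive probability.
We write $\1_t=\1(X\in R_t)$. An inner node is divided into $t^\tleft$ and
$t^\tright$ by a threshold on feature $v(t)$, and $I_m$ is the set of inner nodes
of tree $m$. As in \citet[Section~8.2]{sun2022}, the fixed $\ell_2$ penalty
disappears in the population case. For squared loss and a learning rate
$\alpha\in(0,1]$, the value of a node is then
\begin{equation}\label{eq:value}
p_m(t)=\alpha\,\E\big(r_{m-1}(X)\mid X\in R_t\big),
\end{equation}
and $f_m$ equals $p_m(t)$ on each leaf $t$.

The \emph{score} of a split is $\pi(1-\pi)(\mu_\tleft-\mu_\tright)^2$. Here $\pi$
is the conditional probability of going left, and $\mu_\tleft,\mu_\tright$ are
the means of $r_{m-1}$ on the two children. This is the usual gain divided by the
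probability of the node. A \emph{greedy tree of depth $d$} gives each node at
depth less than $d$ a split of maximal score.\footnote{If the maximum is not
attained, accept any split with at least a quarter of the supremal score. This
only puts a factor $2$ in Eq.~\eqref{eq:greedy} and in the bound derived from
it.} A node with no split of positive score may be left unsplit. Ties, including
this last choice, are settled by a fixed rule that depends only on $m$ and
$r_{m-1}$.

\begin{definition}[PreDecomp, \citealp{sun2022}]
For $t\in I_m$, let
\begin{equation}\label{eq:delta}
\delta_t=p_m(t^\tleft)\1_{t^\tleft}+p_m(t^\tright)\1_{t^\tright}-p_m(t)\1_t .
\end{equation}
The attribution of feature $k$ is $f_{m,k}=\sum_{t\in I_m:v(t)=k}\delta_t$ in
tree $m$, and $f_{[M],k}=\sum_{m\le M}f_{m,k}$ in the ensemble.
\end{definition}

\begin{definition}[Independent Additive Model]
The model is \emph{independent additive} if $X_1,\dots,X_p$ are independent and
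$f^*(X)=\sum_k h_k(X_k)$, where each $h_k(X_k)$ is centered and square
integrable.
\end{definition}

Proposition~2 of \citet{sun2022} asserts that in every such model
\begin{equation}\label{eq:claim}
\lim_{M\to\infty}\|f_{[M],k}-h_k\|=0\qquad\text{for all }k. \tag{C}
\end{equation}
Square integrability is implicit there, since $f_{[M],k}$ is bounded and the norm
would otherwise be infinite.

\subsection{Recovering Additive Components}

Let $\bar f_{[M],k}=\E(f_{[M],k}\mid X_k)$ be the attribution of feature $k$ with
the other features averaged out. Its error is exactly a marginal of the residual,
however the splits are chosen.

\begin{proposition}[Marginal Accuracy]\label{prop:marginal}
If $X_j$ is independent of $X_{-j}$, then $\E(f_{m,j}\mid X_{-j})=0$ for every
$m$. In an independent additive model, for all $M$ and $k$,
\begin{equation}\label{eq:marginal}
h_k-\bar f_{[M],k}=\E(r_M\mid X_k).
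\end{equation}
\end{proposition}

The proof is in Section~\ref{S6.1}. A greedy split at the root is enough to
control the right-hand side.

\begin{proposition}[Corrected Additive Model Consistency]\label{prop:consistency}
Consider an independent additive model. Suppose that the root of each tree is
treated greedily, while the other splits are arbitrary. Then, for every $k$, as
$M\to\infty$:
\begin{itemize}
\item[(a)] $\ip{f_{[M],k}-h_k}{\varphi}\to0$ for every square integrable function
$\varphi$ of $X_k$. Equivalently, $\bar f_{[M],k}\to h_k$ weakly in $L^2$.
\item[(b)] $\|\bar f_{[M],k}-h_k\|\to0$ if $X_k$ takes finitely many values, or if
$\|r_M\|\to0$.
\item[(c)] If every tree has depth at most one, then $\|r_M\|\to0$ and
\eqref{eq:claim} holds.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{S6.2}. Parts (a) and (c) need no further condition on
the components or on the laws of the features. The two claims behind the original
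argument say that $\|r_M\|\to0$ and $f_{[M],k}=\bar f_{[M],k}$. Whenever they
hold, part (b) is \eqref{eq:claim}.

\section{GLOBAL FEATURE ATTRIBUTIONS}\label{S3}

\subsection{Total Gain}

In this subsection only, we work with a sample $(\bx_i,y_i)_{i=1}^N$ and a penalty
$\lambda\ge0$. Let $G_{i,m}=f_{[m-1]}(\bx_i)-y_i$. For a node $t$ of tree $m$, let
$N_t\ge1$ count the samples in $R_t$, and let $G_t$ be the sum of their
$G_{i,m}$. The node value is $p_m(t)=-\alpha G_t/(N_t+\lambda)$. With
$q(t)=G_t^2/(N_t+\lambda)$, the total gain is
\[
\mathrm{TotalGain}_{m,k}
=\sum_{t\in I_m:v(t)=k}\big[q(t^\tleft)+q(t^\tright)-q(t)\big].
\]

\begin{proposition}[{Total Gain Formula, \citealp[Proposition~3]{sun2022}}]
\label{prop:gain}
For all $m$ and $k$,
\[
\mathrm{TotalGain}_{m,k}=-\alpha^{-1}\sum_{i=1}^N f_{m,k}(\bx_i)\,G_{i,m}.
\]
\end{proposition}

This identity does not depend on \eqref{eq:claim}. The proof in
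Section~\ref{S6.3} is the original calculation, shortened by linearity.

\subsection{Noisy Features}

The population form of the ForestInner score of \citet{sun2022} is
\[
F_M(k)=\alpha^{-1}\E\big(f_{[M],k}(X)\,Y\big)=\alpha^{-1}\ip{f_{[M],k}}{f^*}.
\]
Proposition~4 of that paper uses a grouped form of \eqref{eq:claim} to conclude
that $F_M(k)\to0$ for an independent noisy feature. As in the proof given there,
we take noisy to mean that $f^*$ does not depend on $X_k$. In fact no limit is
needed.

\begin{proposition}[Exact Unbiasedness]\label{prop:forest}
If $X_k$ is independent of $X_{-k}$ and $f^*$ is a function of $X_{-k}$, then
$F_M(k)=0$ for every $M$ and any choice of splits. Under the hypotheses of
Proposition~\ref{prop:consistency}, $F_M(k)\to\alpha^{-1}\|h_k\|^2$ for every $k$.
\end{proposition}

The proof is in Section~\ref{S6.4}.

\section{COUNTEREXAMPLES}\label{S4}

\subsection{A Linear Model on Six Points}

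\begin{exmp}[Exact predictions with wrong attributions]\label{ex:six}
Let $X_1$ be uniform on $\{-5,1,4\}$, let $X_2$ be an independent uniform sign,
and let $Y=X_1+X_2$. Use greedy trees of depth two with $\alpha=1$, and write
$Z=\1(X_1=-5)$. Table~\ref{tab:scores} lists every candidate split in the first
two trees. There are no ties.

\begin{table}[ht]
\centering
\caption{Scores in Example~\ref{ex:six}, with the chosen splits in bold}
\label{tab:scores}
\smallskip
\begin{tabular}{llccc}
\toprule
\textbf{Residual} & \textbf{Node} & $X_1\le-5$ & $X_1\le1$ & $X_2\le-1$\\
\midrule
$r_0=X_1+X_2$ & root & $\mathbf{25/2}$ & $8$ & $1$\\
 & $X_1=-5$ & -- & -- & $\mathbf{1}$\\
 & $X_1\in\{1,4\}$ & -- & $\mathbf{9/4}$ & $1$\\
\midrule
$r_1=(1-Z)X_2$ & root & $0$ & $0$ & $\mathbf{4/9}$\\
 & either child & $\mathbf{2/9}$ & $1/18$ & --\\
\bottomrule
\end{tabular}
\end{table}

The first tree separates all values of $X_1$, but tests $X_2$ only where $Z=1$.
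The second tree tests $X_2$ and then $Z$, so it fits $r_1$ exactly. The
attributions are
\[
f_{1,1}=X_1,\qquad f_{1,2}=ZX_2,\qquad
f_{2,1}=(\tfrac13-Z)X_2,\qquad f_{2,2}=\tfrac23X_2 .
\]
Since $r_2=0$, all later node values vanish. Hence, for every $M\ge2$,
\[
f_{[M],2}-h_2=(Z-\tfrac13)X_2,\qquad \|f_{[M],2}-h_2\|^2=\tfrac29,
\]
which contradicts \eqref{eq:claim}.
\end{exmp}

The first tree creates an interaction and credits it to $X_2$. The second tree
removes it and credits the removal to $X_1$. The two terms cancel in the
prediction but stay in the attributions.

\begin{remark}[The predictions can fail too]\label{rem:stall}
Add $X_3/2$ to $Y$, where $X_3$ is another independent uniform sign. A split on
$X_3$ scores $1/4$ at each node of Table~\ref{tab:scores}. As
$2/9<1/4<4/9$, it wins only in the last row. Thus
$f_2=\frac23X_2+\frac12X_3$ and $r_2=(\frac13-Z)X_2$. Every root split now has
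score zero. If splits of score zero are not made, then $\|r_M\|^2=2/9$ for all
$M\ge2$.
\end{remark}

\subsection{Other Depths and Learning Rates}

Neither shrinkage nor a larger depth limit restores the statement.

\begin{proposition}[Failure Beyond Stumps]\label{prop:failure}
Fix $d\ge2$, $\alpha\in(0,1]$, and a tie-breaking rule. There is an independent
additive model with $Y=f^*(X)$ and $d$ features, each taking at most three values,
for which greedy trees of depth $d$ give
\[
\limsup_{M\to\infty}\|f_{[M],2}-h_2\|\ge\alpha/3 .
\]
\end{proposition}

The proof, in Section~\ref{S6.5}, uses two models that have the same residual
after one tree but different attribution errors. The later trees cannot correct
both.

\section{DISCUSSION}\label{S5}

For a fixed learning rate and a fixed finite depth limit $d$, PreDecomp recovers
every independent additive model if and only if $d=1$. At any depth,
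Eq.~\eqref{eq:marginal} splits the error into two orthogonal parts:
\[
\|f_{[M],k}-h_k\|^2=\|\E(r_M\mid X_k)\|^2+\|f_{[M],k}-\bar f_{[M],k}\|^2 .
\]
Boosting sees the first part through the residual. The second can persist when
the residual is zero. To estimate $h_k$ from deeper trees, one should therefore
average the attribution over the other features.

\subsection{Limitations}

For $d\ge2$ and a feature with infinitely many values, our unconditional result
is weak convergence of $\bar f_{[M],k}$. We do not know whether the convergence is
always strong. The lower bound in Proposition~\ref{prop:failure} shrinks with
$\alpha$, so it says nothing about a vanishing learning rate. Its model depends on
$d$, so it also says nothing about trees of unlimited depth.

\bigskip
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{PROOFS}\label{S6}

\subsection{Proof for Proposition~\ref{prop:marginal}}\label{S6.1}

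\begin{proof}
Let $t\in I_m$ split on feature $j$. By Eq.~\eqref{eq:value},
\[
\E\delta_t=\alpha\,\E\big[r_{m-1}(\1_{t^\tleft}+\1_{t^\tright}-\1_t)\big]=0 .
\]
The three boxes differ only in coordinate $j$, so
$\delta_t=a(X_j)\1(X_{-j}\in B)$ for a function $a$ and a box $B$ of positive
probability. Independence gives $\E a(X_j)=0$, and hence
$\E(\delta_t\mid X_{-j})=0$. Summing over $t$ proves the first assertion.

Since $\E r_m=(1-\alpha)\E r_{m-1}$, all residuals are centered and all root
values vanish. The terms $\delta_t$ telescope along the path of $X$, so
$f_m=\sum_j f_{m,j}$. In an independent additive model this gives
$r_M=\sum_j(h_j-f_{[M],j})$. Now condition on $X_k$. For $j\ne k$, the term $h_j$
vanishes by independence, and $f_{[M],j}$ vanishes by the first assertion. What
remains is Eq.~\eqref{eq:marginal}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:consistency}}\label{S6.2}

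\begin{proof}
Let $P_m$ be the orthogonal projection onto functions that are constant on the
leaves of tree $m$, and put $g_m=\|P_mr_{m-1}\|$. Then $f_m=\alpha P_mr_{m-1}$, so
\[
\|r_m\|^2=\|r_{m-1}\|^2-\alpha(2-\alpha)g_m^2 .
\]
Thus $\|r_m\|$ is nonincreasing and $S=\sum_m g_m^2$ is finite.

Call any multiple of $\1(X_j\le s)-\mathbb P(X_j\le s)$ a \emph{stump}. The root
split belonging to a nonzero stump $\psi$ has score
$\ip{r_{m-1}}{\psi}^2/\|\psi\|^2$. The stump of the chosen split lies in the range
of $P_m$, so its score is at most $g_m^2$. As this score is maximal,
\begin{equation}\label{eq:greedy}
|\ip{r_{m-1}}{\psi}|\le g_m\|\psi\|\qquad\text{for every stump }\psi .
\end{equation}
If the root is left unsplit, all scores are zero and the inequality still holds.

(a) We have $g_m\to0$ and $\E r_M=0$. So $\ip{r_M}{\varphi}\to0$ when $\varphi$ is
a stump on $X_k$ or a constant. These functions span a dense subspace of
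$L^2(X_k)$, and $\|r_M\|$ is bounded, so the limit holds for all
$\varphi\in L^2(X_k)$. By Eq.~\eqref{eq:marginal},
$\ip{r_M}{\varphi}=\ip{h_k-f_{[M],k}}{\varphi}$.

(b) If $X_k$ takes finitely many values, then $L^2(X_k)$ has finite dimension and
weak convergence is strong. In general, Eq.~\eqref{eq:marginal} gives
$\|\bar f_{[M],k}-h_k\|\le\|r_M\|$.

(c) We use the argument of \citet{jones1987}. Each $f_m$ is now a stump of norm
$\alpha g_m$. By Eq.~\eqref{eq:greedy} and the Cauchy--Schwarz inequality,
\[
\|r_M\|^2=\ip{r_M}{f^*}-\sum_{m\le M}\ip{r_M}{f_m}
\le\ip{r_M}{f^*}+\alpha g_{M+1}\sum_{m\le M}g_m
\le\ip{r_M}{f^*}+\alpha\sqrt{SMg_{M+1}^2}.
\]
The term $\ip{r_M}{f^*}=\sum_k\ip{r_M}{h_k}$ tends to zero by the proof of (a).
Also $\liminf_M Mg_{M+1}^2=0$, because $S$ is finite. Hence
$\liminf_M\|r_M\|=0$, and monotonicity gives $\|r_M\|\to0$. Finally, $f_{[M],k}$
is a sum of stumps on $X_k$. It therefore equals $\bar f_{[M],k}$, and (b) gives
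\eqref{eq:claim}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:gain}}\label{S6.3}

\begin{proof}
The linear functional $f\mapsto-\alpha^{-1}\sum_i f(\bx_i)G_{i,m}$ sends
$p_m(t)\1_t$ to $q(t)$. Apply it to Eq.~\eqref{eq:delta} and sum over the nodes
that split on feature $k$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:forest}}\label{S6.4}

\begin{proof}
By Proposition~\ref{prop:marginal}, $f_{[M],k}$ is orthogonal to every square
integrable function of $X_{-k}$. This proves the first assertion. In an
independent additive model it gives $\alpha F_M(k)=\ip{f_{[M],k}}{h_k}$, which
tends to $\|h_k\|^2$ by Proposition~\ref{prop:consistency}(a).
\end{proof}

\subsection{Proof for Proposition~\ref{prop:failure}}\label{S6.5}

\begin{proof}
\emph{Depth two.} Example~\ref{ex:six} covers $\alpha=1$, so let $\alpha<1$. Take
$X_1,X_2$ independent and uniform on $\{1,2,3\}$, and write functions on this set
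as vectors. Put $c=1-\alpha/3$ and $K=c/(1-\alpha)>1$, and define the centered
vectors
\[
u=(2,-1,-1),\qquad w=(2,-3,1),\qquad a=Kw,\qquad
b=cw+\tfrac\alpha3u=(2,\,-1-2c,\,2c-1).
\]
Model~I has $(h_1,h_2)=(a,b)$, and Model~II has $(h_1,h_2)=(b,a)$.

We compute the first tree of Model~I. By independence, the score of a split on
$X_j$ depends only on $h_j$ and on the $j$th side of the box. For a centered
vector $(z_1,z_2,z_3)$, splitting off the first point scores $z_1^2/2$, and
splitting off the last scores $z_3^2/2$. The root scores are therefore $2K^2$ and
$K^2/2$ for $X_1$, and $2$ and $(2c-1)^2/2<2$ for $X_2$. So the root splits at
$X_1\le1$. Its left child splits at $X_2\le1$. Its right child splits on $X_1$
again, with score $4K^2>2$.

The mean of $b$ is $2$ on $\{1\}$ and $-1$ on $\{2,3\}$. Hence
\[
f_{1,1}=\alpha\,a(X_1),\qquad
f_{1,2}=\alpha\,\1(X_1=1)\,u(X_2)=\tfrac\alpha3\big(1+u(X_1)\big)u(X_2).
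\]
Let $D=\frac\alpha3u(X_1)u(X_2)$, so that $\|D\|=2\alpha/3$. Subtracting, and
exchanging the two features to obtain Model~II, we find
\[
\begin{array}{lll}
\text{Model I:}  & h_1-f_{1,1}=c\,w(X_1),   & h_2-f_{1,2}=c\,w(X_2)-D,\\[3pt]
\text{Model II:} & h_1-f_{1,1}=c\,w(X_1)-D, & h_2-f_{1,2}=c\,w(X_2).
\end{array}
\]
Both models have the residual $r_1=c\,w(X_1)+c\,w(X_2)-D$. From round two on, they
grow the same trees with the same node values. Their errors $h_2-f_{[M],2}$ thus
differ by $D$ for every $M\ge1$. By the triangle inequality, one of the two models
has $\limsup_M\|f_{[M],2}-h_2\|\ge\|D\|/2=\alpha/3$.

\emph{Larger depths.} Add $L(X_3+\dots+X_d)$ to the response in each model above,
where $X_3,\dots,X_d$ are further independent uniform signs. Choose $L^2$ larger
than every root score of $X_1$ and $X_2$. The first tree then uses its top $d-2$
levels to test all the new features, and grows the earlier two-level tree below
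each resulting node. So $f_{1,1}$ and $f_{1,2}$ are unchanged, and $r_1$ gains the
term $(1-\alpha)L(X_3+\dots+X_d)$.

For $\alpha<1$, the two models still share $r_1$, and the same argument applies.
For $\alpha=1$, the new term is zero and $r_1$ is the residual of
Example~\ref{ex:six}. The second tree fits it exactly in two levels, any further
split has $\delta_t=0$, and the error stays at $\sqrt2/3$.
\end{proof}

\end{document}
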